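\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ib}{{\mathbf I}}
\newcommand{\Wb}{{\mathbf W}}
\newcommand{\Xb}{{\mathbf X}}
\newcommand{\Yb}{{\mathbf Y}}
\newcommand{\Zb}{{\mathbf Z}}
\newcommand{\eb}{{\mathbf e}}
\newcommand{\vs}{{\mathbf s}}
\newcommand{\ub}{{\mathbf u}}
\newcommand{\wb}{{\mathbf w}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\zb}{{\mathbf z}}
\newcommand{\vtheta}{{\boldsymbol{\theta}}}
\newcommand{\vmu}{{\boldsymbol{\mu}}}
\newcommand{\vzeta}{{\boldsymbol{\zeta}}}
\newcommand{\vxi}{{\boldsymbol{\xi}}}
\newcommand{\vGamma}{{\boldsymbol{\Gamma}}}
\newcommand{\vLambda}{{\boldsymbol{\Lambda}}}
\newcommand{\vSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\vPhi}{{\boldsymbol{\Phi}}}
\DeclareMathOperator{\tr}{tr}
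\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How Many Snapshots Make Belief Propagation Optimal for Bernoulli--Gaussian Joint Sparse Recovery?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint sparse recovery estimates $J$ signals with a common support from measurements taken through one sensing matrix. We ask how many snapshots $J$ are needed for relaxed belief propagation (BP) to attain the minimum mean square error (MMSE) at every sampling rate and every noise level. The signal rows are Bernoulli--Gaussian with sparsity rate $\epsilon$ and covariance $\vLambda$, and the noise is Gaussian. The matrices are arbitrary deterministic ones with diverging girth, vanishing entries, and balanced rows and columns. The dimension tends to infinity before the number of iterations. In this setting the answer is $(4/\pi+o(1))\ln^2(1/\epsilon)$ as $\epsilon\to0$. Once the stable rank of $\vLambda$ reaches an explicit bound of this size, BP computes the posterior marginals. With fewer snapshots, by any fixed factor and for small $\epsilon$, there are sampling rates at which, for every covariance and every such matrix sequence, BP is strictly suboptimal at some noise levels. The sufficient condition also holds for approximate message passing with dense Gaussian matrices.
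\end{abstract}

\section{Introduction}

Compressed sensing (CS) reconstructs a sparse signal from fewer linear measurements than unknowns \cite{CRT,Donoho}. In sensor arrays and in random access, many signals share one support and are observed through one matrix. This is the multiple measurement vector (MMV) problem, and its basic question is what the additional snapshots provide.

For a single signal, the limits of belief propagation (BP) are well understood. On large sparse matrices, BP attains the minimum mean square error (MMSE) whenever its state evolution has a unique fixed point \cite{MT,GW,Rangan}. For dense Gaussian matrices, the replica formula for the MMSE has been proved under conditions on the prior \cite{RP,BMDK}. It exhibits a \emph{hard phase}: a range of sampling rates and noise levels in which message passing stops short of the MMSE.

Kim, Chang, Jung, Baron and Ye \cite{Kim} derived relaxed BP and approximate message passing (AMP) for the MMV problem. They found that, without noise and as the number of snapshots $J$ tends to infinity, state evolution converges to zero error at the smallest possible sampling rate. Dey and Donoho \cite{DD} obtain such a limit without knowledge of the prior, and Liu and Yu \cite{LY} show that the support errors of AMP vanish as $J\to\infty$. For finite $J$ and positive noise, the replica calculations of \cite{ZBK,Hannak} again find a hard phase, and Zhu and Baron \cite{ZB} study optimality for general additive error metrics on the basis of that analysis. These works leave open whether a finite number of snapshots removes the hard phase at all sampling rates and noise levels, and how large that number is.

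This paper answers both questions in the model of \cite{Kim}, namely Bernoulli--Gaussian rows, Gaussian noise, and locally tree-like matrices of growing degree. First, we show that BP computes the posterior marginals, at every sampling rate and noise level, if the snapshot covariance $\vLambda$ and the sparsity rate $\epsilon$ satisfy
\begin{equation}\label{eq:R0}
\frac{\tr\vLambda^2}{\|\vLambda\|^2}\ \ge\ R_0(\epsilon):=\frac4\pi\Big(\sqrt{\ln(1/\epsilon)+2}+2\Big)^4 .
\end{equation}
For uncorrelated snapshots the left side equals $J$. Next, we give an exact criterion for uncorrelated snapshots. When it fails, a hard phase is present for \emph{every} covariance and \emph{every} matrix sequence in the model, at suitable sampling rates. This converse needs neither random matrices nor a formula for the MMSE. Finally, we evaluate the criterion and find that the growth $\ln^2(1/\epsilon)$ and the constant $4/\pi$ in \eqref{eq:R0} are both sharp as $\epsilon\to0$.

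Several of the tools are known. The genie comparison in Theorem~\ref{thm:se} is a vector form of the argument in \cite{MT,GW,Rangan}. Deducing uniqueness from monotonicity and a scaling inequality follows Yates \cite{Yates}. The converse is an area argument in the spirit of \cite{MMU}, with a potential function as in \cite{Yedla}. The passage to dense matrices follows Korada and Montanari \cite{KM}. The main new estimates are Lemmas~\ref{lem:ray} and~\ref{lem:white}, together with the matching lower bound in Theorem~\ref{thm:sharp}.

\section{Signal and Measurement Model}

We write $\xb^n$ for the $n$th row of a matrix $\Xb$ and treat it as a column vector. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. Information is measured in nats.

\smallskip
{\bf Signal model}: Fix $J\ge1$, $\epsilon\in(0,1)$ and a positive definite $J\times J$ matrix $\vLambda$.
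\begin{itemize}
\item[(S1)] The rows of $\Xb\in\mathbb R^{N\times J}$ are $\xb^n=b_n\ub^n$.
\item[(S2)] The $b_n$ are iid Bernoulli variables with mean $\epsilon$.
\item[(S3)] The $\ub^n$ are iid $\mathcal N(0,\vLambda)$, independent of the $b_n$.
\end{itemize}
The law of a row is denoted by $P$.

\smallskip
{\bf Measurement model}: We observe
\[
\Yb=\vPhi\Xb+\Wb,
\]
where $\Wb$ is independent of $\Xb$ and has iid $\mathcal N(0,\sigma^2)$ entries, $\sigma>0$. All parameters are known and stay fixed while $N\to\infty$ and $M/N\to\delta\in(0,\infty)$. The factor graph of $\vPhi\in\mathbb R^{M\times N}$ joins row $m$ to column $n$ when $\Phi_{mn}\ne0$. A deterministic sequence of matrices is \emph{admissible} at rate $\delta$ if the following hold.
\begin{itemize}
\item[(M1)] The girth of the factor graph tends to infinity.
\item[(M2)] $\max_{m,n}|\Phi_{mn}|\to0$.
\item[(M3)] $\sum_m\Phi_{mn}^2\to1$ uniformly in $n$, and $\sum_n\Phi_{mn}^2\to1/\delta$ uniformly in $m$.
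\end{itemize}
These are uniform versions of the conditions in \cite{Kim,Rangan}. Admissible sequences exist at every rate. One may take bipartite graphs with column degree $d\to\infty$, row degree $\lceil d/\delta\rceil$ and diverging girth \cite{Furedi}, and put $\pm d^{-1/2}$ on the edges with arbitrary signs.

\section{Relaxed BP and State Evolution}

Consider one row $\xb\sim P$ observed as $\vtheta=\xb+\mathcal N(0,\vSigma)$. The posterior probability that $\xb\ne0$ is
\[
t(\vtheta;\vSigma)=\Big[1+\tfrac{1-\epsilon}{\epsilon}\tfrac{|\vLambda+\vSigma|^{1/2}}{|\vSigma|^{1/2}}
e^{-\frac12\vtheta^T(\vSigma^{-1}-(\vLambda+\vSigma)^{-1})\vtheta}\Big]^{-1}.
\]
The posterior mean is
\[
\eta(\vtheta;\vSigma)=t(\vtheta;\vSigma)\,\vLambda(\vLambda+\vSigma)^{-1}\vtheta .
\]
It is odd in $\vtheta$. It is also Lipschitz, because $1-t$ and $\nabla t$ have Gaussian decay. The error covariance $\vGamma(\vSigma)=E\Cov(\xb|\vtheta)$ is continuous, increases with $\vSigma$ in the order $\preceq$, and lies between $0$ and $\epsilon\vLambda$.

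A \emph{test function} is a function $f:\mathbb R^J\to\mathbb R$ that is either linear or bounded and measurable. Put
\[
\hat f(\vtheta;\vSigma)=E[f(\xb)|\vtheta],\qquad
\mathcal R_f(\vSigma)=E\Var(f(\xb)|\vtheta).
\]
The risk $\mathcal R_f$ is continuous and increasing in $\vSigma$.

We use the relaxed BP of \cite{Kim}, with the covariance supplied by state evolution. Starting from $\vmu^n_m(0)=0$, the messages on the edges are
\begin{align*}
\zb^m_n(i)&=\yb^m-\textstyle\sum_{q\ne n}\Phi_{mq}\vmu^q_m(i),\\
\vtheta^n_m(i)&=\textstyle\sum_{l\ne m}\Phi_{ln}\zb^l_n(i),\\
\vmu^n_m(i+1)&=\eta(\vtheta^n_m(i);\vSigma(i)).
\end{align*}
Here $\vSigma(0)=\sigma^2\Ib+\epsilon\vLambda/\delta$ and
\begin{equation}\label{eq:se}
\vSigma(i+1)=F(\vSigma(i)),\quad F(\vSigma)=\sigma^2\Ib+\vGamma(\vSigma)/\delta .
\end{equation}
The output $\hat\Xb(i)$ has rows $\eta(\vtheta^n(i);\vSigma(i))$, where $\vtheta^n(i)=\sum_l\Phi_{ln}\zb^l_n(i)$. We call BP \emph{optimal} if
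\begin{equation}\label{eq:opt}
\lim_{i\to\infty}\limsup_{N\to\infty}\frac1N E\big\|\hat\Xb(i)-E[\Xb|\Yb]\big\|_F^2=0 .
\end{equation}
By orthogonality, the quantity in \eqref{eq:opt} is the excess of the BP error over the MMSE.

The proofs also use side information $\Yb'=\sqrt h\,\Xb+\Wb'$, where $h\ge0$ and $\Wb'$ is independent standard Gaussian noise. Write $\vSigma_{[h]}=(\vSigma^{-1}+h\Ib)^{-1}$. By monotonicity, $\vSigma(i)$ decreases to the largest fixed point $\vSigma^+$ of $F$. Likewise, the iterates of $\vSigma\mapsto F(\vSigma_{[h]})$ started at $\sigma^2\Ib$ increase to the smallest fixed point $\vSigma^-(h)$ of that map.

\begin{theorem}\label{thm:se}
Assume (S1)--(S3) and (M1)--(M3), and let $f$ be a test function.

(a) Fix $i$ and put $\vzeta^n=\sum_l\Phi_{ln}\wb^l$. Uniformly in $n$, the triple $(\xb^n,\vtheta^n(i),\vzeta^n)$ has bounded fourth moments and converges in law to $(\xb,\xb+\vzeta+\vxi,\vzeta)$. Here $\xb\sim P$, $\vzeta\sim\mathcal N(0,\sigma^2\Ib)$ and $\vxi\sim\mathcal N(0,\vSigma(i)-\sigma^2\Ib)$ are independent. Moreover, uniformly in $n$,
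\[
E\big(f(\xb^n)-\hat f(\vtheta^n(i);\vSigma(i))\big)^2\to\mathcal R_f(\vSigma(i)).
\]

(b) For every $h\ge0$,
\[
\liminf_{N\to\infty}\min_n E\Var(f(\xb^n)|\Yb,\Yb')\ge\mathcal R_f\big(\vSigma^-(h)_{[h]}\big).
\]
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

\section{Optimality with Finitely Many Snapshots}

\subsection{Main Result}

Let $R(\vLambda)=\tr\vLambda^2/\|\vLambda\|^2$ denote the stable rank.

\begin{theorem}\label{thm:main}
Assume (S1)--(S3) with $R(\vLambda)\ge R_0(\epsilon)$. Then for all $\delta,\sigma>0$ the map $F$ has a unique fixed point $\vSigma^*$. With $\kappa=\epsilon\|\vLambda\|/(\delta\sigma^2)$,
\begin{equation}\label{eq:rate}
\vSigma^*\preceq\vSigma(i)\preceq\Big[1+\kappa\Big(\frac{\kappa}{1+\kappa}\Big)^i\Big]\vSigma^* .
\end{equation}
For every admissible sequence, BP is optimal and
\[
\frac1N E\|\Xb-E[\Xb|\Yb]\|_F^2\to\tr\vGamma(\vSigma^*).
\]
Furthermore, for every test function $f$,
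\begin{equation}\label{eq:marg}
\max_n E\big(\hat f(\vtheta^n(i);\vSigma(i))-E[f(\xb^n)|\Yb]\big)^2
\end{equation}
tends to zero as $N\to\infty$ and then $i\to\infty$.
\end{theorem}

The last statement says that BP computes the posterior marginals. For example, $t(\vtheta^n(i);\vSigma(i))$ approaches $\Pr(b_n=1|\Yb)$, so BP is also optimal for deciding whether a given row is active. The theorem includes $\delta<\epsilon$, where there are more active rows than measurements.

\subsection{Derivation}

An orthogonal change of the snapshot basis preserves the noise law, so we take $\vLambda=\diag(\lambda_j)$. If $\vSigma=\diag(c_j)$, then $\vGamma(\vSigma)$ is diagonal by sign symmetry, as observed in \cite{Hannak}. Thus $\vSigma(i)$ and $\vSigma^-(h)$ are diagonal.

Let $s_j=\lambda_j/c_j$ and $a_j=s_j/(1+s_j)$, and write $\vs=(s_1,\dots,s_J)$. Given $\vtheta$, the coordinate $x_j$ is $\mathcal N(a_j\theta_j,a_jc_j)$ with probability $t$ and zero otherwise. Its conditional variance is $ta_jc_j+t(1-t)a_j^2\theta_j^2$. Multiplying the law of $\vtheta$ by $t$ gives $\epsilon$ times its law for an active row. Under that law $\theta_j=\sqrt{\lambda_j+c_j}\,g_j$, with iid standard normal $g_j$. Hence
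\begin{equation}\label{eq:rho}
\Gamma_{jj}=\epsilon c_j\rho_j(\vs),\qquad
\rho_j(\vs)=\frac{s_j}{1+s_j}\big(1+s_jA_j\big),
\end{equation}
where, with $L=\ln\frac{1-\epsilon}{\epsilon}$,
\[
A_j=E\frac{g_j^2}{1+e^{Q-L}},\quad
Q=\frac12\sum_k\big(s_kg_k^2-\ln(1+s_k)\big).
\]
Put $R(\vs)=\sum_ks_k^2/\max_ks_k^2$. The first lemma says that multiplying the noise covariance by a factor larger than one multiplies the error covariance by at most that factor.

\begin{lemma}\label{lem:ray}
If $R(\vs)\ge R_0(\epsilon)$, then $\tau\mapsto\rho_j(\tau\vs)$ is increasing on $(0,\infty)$ for every $j$.
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

The second lemma says that interference can only even out the signal-to-noise ratios of the snapshots.

\begin{lemma}\label{lem:white}
At every diagonal fixed point of $F$, we have $R(\vs)\ge R(\vLambda)$.
\end{lemma}
\begin{proof}
Let $s_j$ be the largest entry of $\vs$, let $k\ne j$, and put $u_r=s_rg_r^2$. Then
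\[
s_jA_j-s_kA_k=E\frac{u_j-u_k}{1+e^{Q-L}} .
\]
The denominator is symmetric in $u_j$ and $u_k$. For $a>b$, the density of $(u_j,u_k)$ at $(a,b)$ divided by its density at $(b,a)$ is
\[
\exp\big(\tfrac12(a-b)(s_k^{-1}-s_j^{-1})\big)\ge1 .
\]
So $s_jA_j\ge s_kA_k$, and therefore $\rho_j\ge\rho_k$.

At a fixed point, $c_r(1-\epsilon\rho_r/\delta)=\sigma^2$ for all $r$. It follows that $c_j\ge c_k$, and
\[
\frac{s_k}{s_j}=\frac{\lambda_kc_j}{\lambda_jc_k}\ge\frac{\lambda_k}{\|\vLambda\|}.
\]
This also holds for $k=j$. Square and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\vSigma^*=\vSigma^-(0)$. Replacing $\vSigma^*$ by $\tau\vSigma^*$ replaces $\vs$ by $\vs/\tau$. By \eqref{eq:rho} and the two lemmas,
\begin{equation}\label{eq:scale}
\vGamma(\tau\vSigma^*)\preceq\tau\vGamma(\vSigma^*),\qquad\tau\ge1 .
\end{equation}
Since $\vSigma^*\preceq\vSigma(0)\preceq(1+\kappa)\sigma^2\Ib$, we obtain
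\begin{align*}
F(\tau\vSigma^*)&\preceq\tau\vSigma^*-(\tau-1)\sigma^2\Ib\\
&\preceq\Big[1+(\tau-1)\frac{\kappa}{1+\kappa}\Big]\vSigma^* .
\end{align*}
Also $\vSigma(0)\preceq(1+\kappa)\vSigma^*$. Monotonicity of $F$ and induction give \eqref{eq:rate}. Every fixed point lies between $\vSigma^*$ and $\vSigma(i)$, so the fixed point is unique.

By orthogonality and Theorem~\ref{thm:se} with $h=0$, the upper limit of \eqref{eq:marg} as $N\to\infty$ is at most $\mathcal R_f(\vSigma(i))-\mathcal R_f(\vSigma^*)$. This tends to zero as $i\to\infty$. Taking $f$ to be each coordinate in turn gives \eqref{eq:opt} and the limit of the MMSE.
\end{proof}

\subsection{Approximate Message Passing}

Let $\vPhi$ now have iid $\mathcal N(0,1/M)$ entries, independent of $\Xb$ and $\Wb$. With $\vmu(0)=0$ and $\Zb(0)=\Yb$, AMP iterates
\begin{align*}
\vmu(i+1)&=\eta\big(\vPhi^T\Zb(i)+\vmu(i);\vSigma(i)\big),\\
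\Zb(i+1)&=\Yb-\vPhi\vmu(i+1)+\delta^{-1}\Zb(i)\langle\eta'\rangle^T .
\end{align*}
Here $\eta$ acts on rows and $\langle\eta'\rangle$ is its Jacobian averaged over the rows. The state evolution theorem for Lipschitz row-wise denoisers \cite{JM} gives $N^{-1}\|\Xb-\vmu(i+1)\|_F^2\to\tr\vGamma(\vSigma(i))$ almost surely, for each fixed $i$.

\begin{corollary}\label{cor:dense}
Assume (S1)--(S3) with $R(\vLambda)\ge R_0(\epsilon)$. For Gaussian $\vPhi$ and all $\delta,\sigma>0$,
\[
\liminf_{N\to\infty}\frac1N E\|\Xb-E[\Xb|\Yb,\vPhi]\|_F^2\ge\tr\vGamma(\vSigma^*).
\]
Thus no estimator improves on the limiting error of AMP.
\end{corollary}
\begin{proof}
See Appendix~C.
\end{proof}

\section{Case Study: Uncorrelated Snapshots}

When $\vLambda=\Ib$, all $s_j$ have a common value $s$. Weighting by $g_j^2$ turns a $\chi^2_J$ variable into a $\chi^2_{J+2}$ variable. So \eqref{eq:rho} reduces to
\begin{equation}\label{eq:rhoiso}
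\rho(s)=\frac{s+s^2A(s)}{1+s},\qquad A(s)=E\frac1{1+e^{Q_s-L}},
\end{equation}
where $Q_s=\frac12\big(s\chi^2_{J+2}-J\ln(1+s)\big)$. The function $\rho$ depends only on $\epsilon$ and $J$. It decides whether a hard phase can be avoided.

\begin{theorem}\label{thm:crit}
Fix $\epsilon$ and $J$.

(a) Suppose that $\rho$ is nondecreasing. Then for $\vLambda=\Ib$ all conclusions of Theorem~\ref{thm:main} hold, for all $\delta,\sigma>0$.

(b) Suppose that $\rho$ is not nondecreasing. Then there is a nonempty open interval of rates $\delta$ with the following property. For every $\vLambda$ and every admissible sequence at rate $\delta$,
\begin{equation}\label{eq:gap}
\liminf_{N\to\infty}\frac1N E\|\Xb-E[\Xb|\Yb]\|_F^2<\tr\vGamma(\vSigma^+)
\end{equation}
on a set of $\sigma$ of positive Lebesgue measure. BP is not optimal at these $\sigma$.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

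In particular, if some covariance makes BP optimal at all rates and noise levels, then so does $\vLambda=\Ib$. This gives a precise meaning to the remark in \cite{Kim} that uncorrelated snapshots are the most favorable case.

Let $J^*(\epsilon)$ be the least $J$ for which some $\vLambda$ makes BP optimal for all $\delta,\sigma>0$ and all admissible sequences.

\begin{theorem}\label{thm:sharp}
Case (a) of Theorem~\ref{thm:crit} holds whenever $J\ge R_0(\epsilon)$. Case (b) holds for $J\le2$ and every $\epsilon$. For each $\omega\in(0,1)$ and all sufficiently small $\epsilon$, case (b) also holds for every
\[
J\le(1-\omega)\frac4\pi\ln^2\frac1\epsilon .
\]
Consequently $3\le J^*(\epsilon)\le\lceil R_0(\epsilon)\rceil$ for all $\epsilon$, and
\[
\lim_{\epsilon\to0}\frac{J^*(\epsilon)}{\ln^2(1/\epsilon)}=\frac4\pi .
\]
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

The constant has a short heuristic explanation. For small $s$, the log-likelihood ratio of an active row is nearly normal, with mean $Js^2/4$ and variance $Js^2/2$. The row becomes detectable when the mean reaches $L$, that is, at $s=2\sqrt{L/J}$. There $A$ falls with slope $-\sqrt{J/(4\pi)}$. By \eqref{eq:rhoiso},
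\[
\rho'(s)\approx1+s^2A'(s)\approx1-\frac{2L}{\sqrt{\pi J}},
\]
which changes sign at $J=4L^2/\pi$.

\section{Conclusion}

For Bernoulli--Gaussian rows in Gaussian noise, a number of snapshots that depends only on the sparsity rate removes the hard phase of joint sparse recovery. On tree-like matrices of growing degree this number is asymptotic to $(4/\pi)\ln^2(1/\epsilon)$, and no choice of covariance or admissible matrices lowers it. Correlated snapshots suffice as soon as their stable rank reaches $R_0(\epsilon)$.

The explicit bound $R_0$ has not been optimized for moderate $\epsilon$. The converse concerns exact optimality of BP when $N\to\infty$ before $i\to\infty$, and it is not a lower bound for other algorithms. We have not determined the MMSE of a general admissible sequence when state evolution has several fixed points. Whether it always equals the replica prediction remains open.

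\section*{Appendix A}

\emph{Proof of Theorem~\ref{thm:se}.} At depth $i$ we take $N$ so large that the girth exceeds $4i+4$. To prove a uniform statement, it suffices to prove it along an arbitrary sequence of nodes or edges, passing to subsequences when needed.

\smallskip
\emph{Part (a).} Let $\eb^n_m(i)=\xb^n-\vmu^n_m(i)$. It has mean zero, since it is an odd function of $(\Xb,\Wb)$. We claim that its fourth moment is bounded and its covariance tends to $\delta(\vSigma(i)-\sigma^2\Ib)$, uniformly over edges. This holds for $i=0$. For the induction step, write
\begin{align*}
\vtheta^n_m(i)={}&\Big(\sum_{l\ne m}\Phi_{ln}^2\Big)\xb^n+\sum_{l\ne m}\Phi_{ln}\wb^l\\
&+\sum_{l\ne m}\sum_{q\ne n}\Phi_{ln}\Phi_{lq}\eb^q_l(i).
\end{align*}
By (M1), all summands are independent. In the double sum, the largest coefficient tends to zero and the sum of the squared coefficients tends to $1/\delta$. So this sum has bounded fourth moment and, by Lyapunov's theorem, converges to $\mathcal N(0,\vSigma(i)-\sigma^2\Ib)$.

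Since $\eta$ is Lipschitz, $\eb^n_m(i+1)$ has bounded fourth moment and limiting covariance $\vGamma(\vSigma(i))$. This proves the claim. The same decomposition with $l=m$ included gives the limit of the triple. For linear $f$, convergence of the risk follows from the moment bound. For bounded $f$, condition on $\xb^n$ and use that $\hat f$ is bounded and continuous.

\smallskip
\emph{Part (b).} Define data on subtrees as follows. Let $T^0_{q\to l}=\xb^q$. Let $T^{i+1}_{n\to m}$ consist of row $n$ of $\Yb'$ and, for each neighbor $l\ne m$ of $n$, the pair
\[
(\yb^l,T_l),\qquad T_l=(T^i_{q\to l})_{q\ne n,\ \Phi_{lq}\ne0}.
\]
Define $T_n^{i+1}$ in the same way, using all neighbors $l$. It contains the signal rows on the boundary of the tree. Given these data, the remaining observations are independent of $\xb^n$. Hence
\[
E\Var(f(\xb^n)|\Yb,\Yb')\ge E\Var(f(\xb^n)|T^{i+1}_n).
\]

Let $\vSigma^0=\sigma^2\Ib$ and $\vSigma^{i+1}=F(\vSigma^i_{[h]})$. Suppose that, uniformly over edges,
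\begin{equation}\label{eq:ind}
E\Cov(\xb^q|T^i_{q\to l})\succeq\delta(\vSigma^i-\sigma^2\Ib)-o(1)\Ib .
\end{equation}
This is true for $i=0$. We show that, for $T=T^{i+1}_{n\to m}$ or $T=T^{i+1}_n$,
\begin{equation}\label{eq:step}
E\Var(f(\xb^n)|T)\ge\mathcal R_f(\vSigma^i_{[h]})-o(1).
\end{equation}
Linear $f$ then give \eqref{eq:ind} for $i+1$, and letting $i\to\infty$ in \eqref{eq:step} proves (b).

\emph{Step 1: one measurement.} Put
\[
U_l=\sum_{q\ne n}\Phi_{lq}\xb^q,\qquad S_l=\sigma^{-2}E[\wb^l|T_l,U_l+\wb^l].
\]
Given $T_l$, the rows $\xb^q$ in this sum are independent. Their conditional covariances are independent random matrices with bounded second moments. By (M2), (M3) and \eqref{eq:ind}, along a subsequence $\Cov(U_l|T_l)$ converges in probability to a constant matrix $C\succeq\vSigma^i-\sigma^2\Ib$. The conditional fourth-moment Lyapunov sum has mean $O(\sum_q\Phi_{lq}^4)=o(1)$. So the conditional law of $U_l-E[U_l|T_l]$ converges weakly, in probability, to $\mathcal N(0,C)$.

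After convolution with the law of $\wb^l$, weak convergence implies locally uniform convergence of the density and its gradient. The vector $S_l$ is the negative logarithmic gradient of this density at the centered observation. Therefore $S_l$ converges in law to $\mathcal N(0,(\sigma^2\Ib+C)^{-1})$. Its fourth moment is bounded by Jensen's inequality. Thus, uniformly over edges,
\begin{equation}\label{eq:fisher}
E S_lS_l^T\preceq(\vSigma^i)^{-1}+o(1)\Ib .
\end{equation}

\emph{Step 2: the likelihood.} Let $E_0$ denote expectation with $\xb^n$ set to zero. The likelihood ratio of $(\yb^l,T_l)$ for $\xb^n=\xb$ against $\xb^n=0$ is
\[
\mathcal L_l(\xb)=E_0\Big[e^{\Phi_{ln}\xb^T\wb^l/\sigma^2-a_l/2}\,\Big|\,\yb^l,T_l\Big],
\]
where $a_l=\Phi_{ln}^2\|\xb\|^2/\sigma^2$. Hence $\mathcal L_l(\xb)=1+\Phi_{ln}\xb^TS_l+r_l$, with
\[
E_0r_l=0,\qquad E_0r_l^2\le e^{a_l}-1-a_l=O(\Phi_{ln}^4).
\]
These variables are independent over $l$. So $\sum_lr_l$ and $\max_l|\mathcal L_l-1|$ tend to zero in probability, and so does
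\[
\sum_l(\mathcal L_l-1)^2-\sum_l\Phi_{ln}^2E(\xb^TS_l)^2 .
\]
Expand the logarithms to second order, and include the side information. The likelihood ratio $\mathcal L(\xb)$ of $T$ then satisfies
\[
\ln\mathcal L(\xb)=\xb^T\Delta-\tfrac12\xb^T\mathcal I\xb+o_P(1).
\]
Here $\Delta=\sum_l\Phi_{ln}S_l+\sqrt h\,\yb'^{\,n}$, and $\mathcal I$ is a subsequential limit of its covariance. By Lyapunov's theorem, $\Delta$ converges in law to $\mathcal N(0,\mathcal I)$. By \eqref{eq:fisher}, $\mathcal I\preceq(\vSigma^i)^{-1}+h\Ib$.

\emph{Step 3: the risk.} Put $\tilde{\mathcal L}(\xb)=\exp(\xb^T\Delta-\frac12\xb^T\mathcal I\xb)$. By conditional Jensen, $E_0\mathcal L^2$ and $E_0\tilde{\mathcal L}^2$ are bounded on $\|\xb\|\le K$. Therefore
\[
E_0\int_{\|\xb\|\le K}|\mathcal L-\tilde{\mathcal L}|\,dP\to0 .
\]
Bayes' rule gives
\[
E\Var(f(\xb^n)|T)\ge E_0\inf_a\int_{\|\xb\|\le K}(f-a)^2\mathcal L\,dP .
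\]
We may restrict $|a|$ to be at most the supremum of $|f|$ on the ball. So replacing $\mathcal L$ by $\tilde{\mathcal L}$ changes the right side by $o(1)$. The infimum is then a nonnegative continuous function of $\Delta$.

Apply Fatou's lemma and let $K\to\infty$. The resulting lower bound is the Bayes risk for an observation with law $\mathcal N(\mathcal I\xb,\mathcal I)$. By the bound on $\mathcal I$, it is at least $\mathcal R_f(\vSigma^i_{[h]})$. This proves \eqref{eq:step}.\hfill$\square$

\section*{Appendix B}

\emph{Proof of Lemma~\ref{lem:ray}.} Since $R=R(\vs)$ is constant on rays, it suffices to show that $\mathcal D\rho_j>0$, where $\mathcal D=\sum_ks_k\partial/\partial s_k$. Put $\bar s=\max_ks_k$, $\ell=\ln(1/\epsilon)\ge L$, and
\[
D=\sum_kd(s_k),\qquad d(s)=\frac12\Big(\ln(1+s)-\frac s{1+s}\Big).
\]
Then $\mathcal DQ=Q+D$. Let $p(u)=e^u/(1+e^u)^2$ be the logistic density. We have
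\[
B_j:=-\mathcal DA_j=E\big[g_j^2\,p(Q-L)(Q+D)\big].
\]
Differentiate \eqref{eq:rho} and drop the nonnegative term containing $A_j$:
\begin{equation}\label{eq:deriv}
\mathcal D\rho_j\ge\frac{s_j}{(1+s_j)^2}\big(1-s_j(1+s_j)B_j\big).
\end{equation}
It remains to prove that $s_j(1+s_j)B_j<1$.

\smallskip
\emph{Step 1: change of measure.} For $0\le\alpha\le\frac12$, let $\psi(s)=\frac12(\ln(1+\alpha s)-\alpha\ln(1+s))$. Then
\[
\psi'(s)=\frac{\alpha(1-\alpha)s}{2(1+\alpha s)(1+s)}\ge\alpha(1-\alpha)d'(s),
\]
because $d'(s)=s/(2(1+s)^2)$. Consequently
\begin{equation}\label{eq:mgf}
E[g_j^2e^{-\alpha Q}]=\frac{e^{-\sum_k\psi(s_k)}}{1+\alpha s_j}\le\frac{e^{-\alpha(1-\alpha)D}}{1+\alpha s_j}.
\end{equation}
Tilt the Gaussian law by $g_j^2e^{-\alpha Q}$. The variables $(1+\alpha s_k)g_k^2$ are then independent and chi-squared, with three degrees of freedom for $k=j$ and one otherwise.

\smallskip
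\emph{Step 2: a density bound.} Put $b=\bar s/(1+\alpha\bar s)$, so that $s_k/(1+\alpha s_k)\ge bs_k/\bar s$. Under the tilted law, the characteristic function of $Q$ at $\xi$ has modulus at most
\[
\prod_k\big(1+b^2\xi^2s_k^2/\bar s^2\big)^{-1/4}\le(1+b^2\xi^2)^{-R/4},
\]
by concavity of the logarithm. By Fourier inversion, the tilted density of $Q$ is at most
\begin{equation}\label{eq:dens}
\frac{1}{2\sqrt\pi\,b}\,\frac{\Gamma(R/4-1/2)}{\Gamma(R/4)}\le\frac1{b\sqrt{\pi(R-4)}} .
\end{equation}
In this display $\Gamma$ is Euler's function, and the inequality follows from its log-convexity.

\smallskip
\emph{Step 3: optimizing the tilt.} We have
\[
\int e^{\alpha u}p(u)\,du=\frac{\pi\alpha}{\sin\pi\alpha}\le e^{2\alpha^2}.
\]
Indeed, the logarithm of the middle term is a power series in $\alpha^2$ with positive coefficients, and $4\ln(\pi/2)<2$. Also $\int u_+e^{\alpha u}p(u)\,du\le\int_0^\infty ue^{-u/2}du=4$.

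Write $B_j$ as the left side of \eqref{eq:mgf} times a tilted expectation, and substitute $Q=L+u$. Use \eqref{eq:dens}, $Q+D\le u_++\ell+D$ and $s_j/(1+\alpha s_j)\le b$. This gives
\[
s_j(1+s_j)B_j\le\frac{(1+\bar s)(\ell+D+4)}{\sqrt{\pi(R-4)}}\,e^{-\alpha(D-\ell)+\alpha^2(D+2)} .
\]
We choose $\alpha=(D-\ell)_+/(2(D+2))$.

To bound $\bar s$, note that $d(s)/s^2=\int_0^1\frac{x\,dx}{2(1+sx)^2}$ decreases. Hence $D\ge Rd(\bar s)$. With $z=\ln(1+\bar s)$,
\[
2d(\bar s)=z-1+e^{-z}\ge\frac{z^2}{2+z}.
\]
It follows that $z\le2D/R+2\sqrt{D/R}$. Therefore
\[
s_j(1+s_j)B_j\le\frac{H(D)}{\sqrt{\pi(R-4)}},
\]
where
\[
H(D)=(\ell+D+4)\exp\Big(\tfrac{2D}R+2\sqrt{\tfrac DR}-\tfrac{(D-\ell)_+^2}{4(D+2)}\Big).
\]

\smallskip
\emph{Step 4: the constant.} Put $q=\sqrt{\ell+2}\ge\sqrt2$. The hypothesis is $R\ge\frac4\pi(q+2)^4$. In particular $R\ge128$ and $\sqrt R\ge(q+2)^2\ge8q$.

The function $H$ increases on $[0,\ell]$, so we may assume $D+2=(q+y)^2$ with $y\ge0$. Then
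\[
\ell+D+4=q^2+(q+y)^2\le2q^2e^{y/q},
\]
and $D-\ell\ge y(q+y)$. Hence
\begin{align*}
\ln\frac{H(D)}{2q^2}
&\le\frac yq+\frac{4q^2+4y^2}R+\frac{2q+2y}{\sqrt R}-\frac{y^2}4\\
&\le\frac5{2(q+4)}+\frac{5y}{4q}-\frac{7y^2}{32}\\
&\le\frac5{2(q+4)}+\frac{25}{14q^2}\ \le\ \frac{3.9}{q+1}.
\end{align*}
For the last step, multiply by $q+1$. The two terms are at most $1.25$ and $2.16$ if $q\le2$, and at most $2.5$ and $1.34$ if $q\ge2$.

On the other hand, $\ln(1+2/q)\ge2/(q+1)$ and $R_0-4\ge(q+2)^4$. Thus
\begin{align*}
\ln\frac{\sqrt{\pi(R-4)}}{2q^2}&\ge2\ln\Big(1+\frac2q\Big)-\frac2{R_0-4}\\
&\ge\frac4{q+1}-\frac2{(q+2)^4}\ \ge\ \frac{3.94}{q+1}.
\end{align*}
So $H(D)<\sqrt{\pi(R-4)}$ for every $D$, as required.\hfill$\square$

\section*{Appendix C}

Here and in Appendix~D we use the I-MMSE identity \cite{GSV}. If a square-integrable vector is multiplied by $\sqrt a$ and observed in standard Gaussian noise, then the derivative of the mutual information in $a$ is half the MMSE of that vector. The identity also holds conditionally on other observations.

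\smallskip
\emph{Proof of Corollary~\ref{cor:dense}.} For a fixed matrix, let $\mathcal J(\vPhi,h)=I(\Xb;\Yb,\Yb')$. Up to a constant independent of $\vPhi$, it equals $-E\ln\int e^{-\mathcal H}dP^{\otimes N}(\tilde\Xb)$, where
\[
\mathcal H=\frac{\|\Wb+\vPhi(\Xb-\tilde\Xb)\|_F^2}{2\sigma^2}+\frac{\|\Wb'+\sqrt h(\Xb-\tilde\Xb)\|_F^2}2 .
\]
This is quadratic in $\Phi_{mn}$. With $\tilde\Wb=\Yb-\vPhi\tilde\Xb$, its first two derivatives are
\[
\sigma^{-2}(\tilde\wb^m)^T(\xb^n-\tilde\xb^n),\qquad\sigma^{-2}\|\xb^n-\tilde\xb^n\|^2 .
\]
The derivatives of $\ln\int e^{-\mathcal H}$ are polynomials in posterior moments of these two quantities. When $\tilde\Xb$ is drawn from the posterior, $(\tilde\Xb,\tilde\Wb)$ has the law of $(\Xb,\Wb)$. By H\"older's inequality, the first four derivatives of $\mathcal J$ in $\Phi_{mn}$ are therefore bounded, uniformly in $\vPhi$ and $N$.

Let $d=\lfloor\ln N\rfloor$. Let $\vPhi'$ have iid entries that equal $\pm d^{-1/2}$ with probability $d/(2M)$ each and are zero otherwise. Their first three moments match those of $\mathcal N(0,1/M)$. Replacing one entry at a time and using Taylor's theorem,
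\[
|E\mathcal J(\vPhi,h)-E\mathcal J(\vPhi',h)|\le CMN\Big(\frac3{M^2}+\frac1{dM}\Big)=o(N).
\]

Consider the neighborhood of a given column of $\vPhi'$, to any fixed depth. With probability tending to one it has $d^{O(1)}$ nodes and is a tree. Each degree in it is within a factor $1\pm d^{-1/4}$ of its mean, except with probability $O(e^{-c\sqrt d})$. The proof of Theorem~\ref{thm:se}(b) uses only such neighborhoods. So its bound holds for the average risk under $\vPhi'$.

The MMSE decreases with $h$. Applying I-MMSE to both ensembles, we obtain for $h>0$
\begin{align*}
\tfrac h2E\|\Xb-E[\Xb|\Yb,\vPhi]\|_F^2
&\ge E\mathcal J(\vPhi,h)-E\mathcal J(\vPhi,0)\\
&\ge\tfrac{hN}2\tr\vGamma(\vSigma^-(h)_{[h]})-o(N).
\end{align*}
As $h\to0$, every limit point of $\vSigma^-(h)$ is a fixed point of $F$ and so equals $\vSigma^*$.\hfill$\square$

\section*{Appendix D}

\emph{Proof of Theorem~\ref{thm:crit}.} In case (a), \eqref{eq:scale} follows directly from the monotonicity of $\rho$. The proof of Theorem~\ref{thm:main} then applies unchanged.

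For (b), we show that if BP were optimal at almost every noise level, then $I(\Xb;\Yb)$ would exceed an upper bound that holds for every admissible sequence.

\smallskip
\emph{Step 1: the shape of $\rho$.} Clearly $\rho(0+)=0$. The function $\rho$ is real analytic. To see this, write $A(s)$ as an integral against the gamma density of $s\chi^2_{J+2}/2$. For complex $s$ near a positive number, this density is analytic with uniform exponential decay, and the logistic denominator has real part at least one.

As $s\to\infty$,
\[
Ee^{-Q_s/4}=(1+s)^{J/8}(1+s/4)^{-J/2-1}=O(s^{-1-3J/8}).
\]
Since $A(s)\le e^{L/4}Ee^{-Q_s/4}$, we get $\rho(s)\to1$.

In the notation of Appendix~B, $D=O(\ln s)$ and $p(u)(u+L+D)\le C(1+D)e^{-u/4}$. So $s(1+s)B_j\to0$ when $J\ge3$. By \eqref{eq:deriv},
\begin{equation}\label{eq:J3}
J\ge3\ \Longrightarrow\ \rho'(s)>0\text{ for all large }s .
\end{equation}
Also $A(s)\ge(1-\epsilon)\Pr(Q_s\le0)\ge c(s^{-1}\ln s)^{1+J/2}$ for large $s$, and $\rho-1=(s^2A-1)/(1+s)$. Hence
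\begin{equation}\label{eq:J2}
J\le2\ \Longrightarrow\ \rho(s)>1\text{ for all large }s .
\end{equation}

\smallskip
\emph{Step 2: choice of $\delta$.} Let $\gamma(s)=\epsilon\rho(s)/s$. This is the MMSE per coordinate for $\vLambda=\Ib$ and $\vSigma=s^{-1}\Ib$, so it decreases. Put
\[
\varphi(s)=\frac1s-\frac{\gamma(s)}\delta=\frac{1-\epsilon\rho(s)/\delta}s .
\]
For $\vLambda=\Ib$ and noise variance $v$, the fixed points are the solutions of $\varphi(s)=v$.

If $J\le2$, use \eqref{eq:J2} to choose $s_a$ with $\rho(s_a)>1$, and take any $\delta\in(\epsilon,\epsilon\rho(s_a))$.

If $J\ge3$, let $s_b=\sup\{s:\rho'(s)<0\}$, which is finite by \eqref{eq:J3}. By analyticity, $\rho$ strictly decreases just to the left of $s_b$. So its maximum on $(0,s_b]$ is attained at some $s_a<s_b$, and $\rho(s_a)>\rho(s_b)$. At $\delta=\epsilon\rho(s_a)$ we have $\varphi\ge0$ on $(0,s_b]$ and $\varphi(s_b)>0$. Take any $\delta$ slightly smaller than this value. By continuity, and because $\varphi>0$ near zero, we still have $\varphi(s_b)>0$, and there is $\beta>0$ with
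\begin{equation}\label{eq:beta}
\int_s^{s_b}\varphi\ \ge\ \beta\qquad\text{for all }0<s\le s_a .
\end{equation}

In both cases $\varphi(s_a)<0$. The smallest zero $\underline s$ of $\varphi$ therefore satisfies $\underline s<s_a$.

Fix $\vLambda=\diag(\lambda_j)$ and an admissible sequence at rate $\delta$. Suppose, for a contradiction, that \eqref{eq:gap} fails for almost every $\sigma$. By Theorem~\ref{thm:se}(a), \eqref{eq:opt} then holds for almost every $\sigma$.

\smallskip
\emph{Step 3: the information implied by optimality.} Write $\bar\Xb=E[\Xb|\Yb]$. Since $\vPhi(\bar\Xb-\Xb)=\Wb-E[\Wb|\Yb]$,
\begin{align*}
E\|\vPhi(\Xb-\bar\Xb)\|_F^2&=E\langle\Wb,\vPhi(\bar\Xb-\Xb)\rangle\\
&=E\langle\vPhi^T\Wb,\bar\Xb\rangle .
\end{align*}
By (M3), $E\|\vPhi^T\Wb\|_F^2=O(N)$. So \eqref{eq:opt} and the Cauchy--Schwarz inequality let us replace $\bar\Xb$ by $\hat\Xb(i)$ in the last expression, in the limit $N\to\infty$ and then $i\to\infty$. By Theorem~\ref{thm:se}(a), with $\vSigma=\vSigma(i)$,
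\begin{align*}
\tfrac1NE\langle\vPhi^T\Wb,\hat\Xb(i)\rangle&\to E[\vzeta^T\eta(\vtheta;\vSigma)]\\
&=\sigma^2\tr\big(\vSigma^{-1}\vGamma(\vSigma)\big).
\end{align*}
Here we used $E[\vzeta|\xb,\vtheta]=\sigma^2\vSigma^{-1}(\vtheta-\xb)$ and $E[(\vtheta-\xb)\eta^T]=\vGamma(\vSigma)$.

Let $\vs(a)$ be the vector with entries $\lambda_j/\Sigma^+_{jj}$ at noise variance $\sigma^2=a$. At the fixed point, $\vGamma=\delta(\vSigma^+-a\Ib)$. Apply I-MMSE in the variable $1/a$. The integrand is bounded by (M3), so dominated convergence gives
\begin{equation}\label{eq:area}
\frac{I(\Xb;\Yb)}N\to\frac\delta2\int_{\sigma^2}^\infty\sum_j\Big(\frac1a-\frac{s_j(a)}{\lambda_j}\Big)da
\end{equation}
for every $\sigma>0$.

\smallskip
\emph{Step 4: a lower bound on \eqref{eq:area}.} Let $\gamma_j(\vs)=\Gamma_{jj}/\lambda_j$, and let $I_1(\vs)=I(\xb;\vtheta)$ be the information in one row. Then $\partial I_1/\partial s_j=\gamma_j/2$, and $\gamma_j$ decreases in every coordinate of $\vs$. State evolution is the increasing map
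\begin{equation}\label{eq:map}
\vs\mapsto\vs',\qquad1/s_j'=a/\lambda_j+\gamma_j(\vs)/\delta .
\end{equation}
Its least fixed point is $\vs(a)$, which decreases with $a$. With $v_j=a/\lambda_j$, define
\[
U(\vs,a)=I_1(\vs)+\frac\delta2\sum_j\big(v_js_j-1-\ln(v_js_j)\big).
\]
If $\vs'\ge\vs$ in \eqref{eq:map}, then $U(\vs',a)\le U(\vs,a)$. Indeed, on the segment from $\vs$ to $\vs'$,
\[
2\,\partial U/\partial s_j\le\gamma_j(\vs)+\delta v_j-\delta/s_j'=0 .
\]
For $a'<a$, the iterates of \eqref{eq:map} at noise $a'$ increase from $\vs(a)$ to $\vs(a')$. Hence
\begin{align*}
U(\vs(a'),a')&\le U(\vs(a),a')\\
&=U(\vs(a),a)+\frac\delta2\int_{a'}^a\sum_j\Big(\frac1r-\frac{s_j(a)}{\lambda_j}\Big)dr .
\end{align*}
Sum this over finer and finer partitions, and note that $U(\vs(a),a)\to0$ as $a\to\infty$. The right side of \eqref{eq:area} is thus at least $U(\vs(\sigma^2),\sigma^2)$.

By monotonicity of \eqref{eq:map}, each $s_j(a)$ lies between the smallest solutions of $\varphi(s)=\max_kv_k$ and $\varphi(s)=\min_kv_k$. Both tend to $\underline s$ as $a\to0$. Put
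\[
\Psi(s)=\int_0^s\gamma-\delta(1+\ln s),\qquad\text{so that }\Psi'=-\delta\varphi .
\]
We have shown that, as $\sigma\to0$,
\begin{equation}\label{eq:lower}
\lim_{N\to\infty}\frac{I(\Xb;\Yb)}N+\frac\delta2\sum_j\ln\frac{\sigma^2}{\lambda_j}\ \ge\ \frac J2\Psi(\underline s)-o(1).
\end{equation}

\smallskip
\emph{Step 5: the case $J\le2$.} The support carries at most $N\ln2$ nats. Given the support, the channel is Gaussian. Hadamard's determinant inequality and (M3) give, for large $N$,
\[
\frac{I(\Xb;\Yb)}N\le\ln2+\frac{\epsilon J}2\ln\Big(1+\frac{2\|\vLambda\|}{\sigma^2}\Big).
\]
Since $\delta>\epsilon$, this contradicts \eqref{eq:lower} for small $\sigma$.

\smallskip
\emph{Step 6: the case $J\ge3$.} Fix $0<v<\min\{\varphi(s_b),\beta/s_b\}$. The function
\[
s(\varphi(s)-v)=1-\epsilon\rho(s)/\delta-vs
\]
strictly decreases on $[s_b,\infty)$ and has one zero $s_c$ there. So $\varphi\ge v$ on $[s_b,s_c]$, and $\varphi\le v$ on $[s_c,\infty)$.

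Let $I_v$ be the mutual information of the model with the same matrices, with $\vLambda=\Ib$, and with noise variance $v$. We bound it using side information. Put $u(s)=(v+\gamma(s)/\delta)^{-1}$. Writing $\vSigma_{[h]}=s^{-1}\Ib$, the fixed points with side information $h$ are the solutions of $h=s-u(s)$.

For $s\ge s_c$ we have $u\le s$ and $u\gamma<\delta$. We also have $s|\gamma'|\le\gamma$, because $\rho'\ge0$. Thus
\[
u'=u^2|\gamma'|/\delta<1 .
\]
So $s-u(s)$ increases from $0$ to $\infty$ on $[s_c,\infty)$. Its inverse $s^\sharp(h)$ is the largest solution, and it corresponds to $\vSigma^-(h)$.

In this model, with side information of strength $h_1$,
\[
I_v=I(\Xb;\Yb')+I(\Xb;\Yb|\Yb')-I(\Xb;\Yb'|\Yb).
\]
The middle term is at most
\[
\frac{E\|\vPhi(\Xb-\Yb'/\sqrt{h_1})\|_F^2}{2v}=\frac{J\|\vPhi\|_F^2}{2vh_1}.
\]
Apply I-MMSE to the other two terms, and then Theorem~\ref{thm:se}(b) and Fatou's lemma:
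\[
\limsup_{N\to\infty}\frac{2I_v}{NJ}\le\int_0^{h_1}\big[\gamma(h)-\gamma(s^\sharp(h))\big]dh+\frac1{vh_1}.
\]
In the second term of the integral, substitute $dh=ds-du$ and use $\gamma(s)=\delta(1/u-v)$. We have $s^\sharp(h_1)\ge h_1$, $u(s_c)=s_c$ and $u\le1/v$. So the integral is at most
\[
\int_0^{s_c}\gamma+\delta\int_{s_c}^{1/v}\Big(\frac1u-v\Big)du=\Psi(s_c)+\delta vs_c-\delta\ln v .
\]
Now let $h_1\to\infty$.

Return to the original model. The matrix $\Yb\vLambda^{-1/2}$ is an observation of uncorrelated snapshots with noise variances $\sigma^2/\lambda_j$. For small $\sigma$ these are all below $v$. Adding independent noise increases differential entropy, so
\[
I(\Xb;\Yb)+\frac M2\sum_j\ln\frac{\sigma^2}{\lambda_j}\le I_v+\frac{MJ}2\ln v .
\]
Together with \eqref{eq:lower}, this gives $\Psi(\underline s)\le\Psi(s_c)+\delta vs_c$. Equivalently, $\int_{\underline s}^{s_c}\varphi\le vs_c$. But \eqref{eq:beta} gives
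\[
\int_{\underline s}^{s_c}\varphi\ \ge\ \beta+v(s_c-s_b)\ >\ vs_c ,
\]
a contradiction.\hfill$\square$

\section*{Appendix E}

\emph{Proof of Theorem~\ref{thm:sharp}.} If $J\ge R_0(\epsilon)$, then $\rho$ increases by Lemma~\ref{lem:ray}. If $J\le2$, then $\rho$ is not monotone, by \eqref{eq:J2} and $\rho(\infty)=1$.

For the remaining claim, take any sequence of pairs $(\epsilon,J)$ with $\epsilon\to0$ and $J\le(1-\omega)\frac4\pi\ln^2(1/\epsilon)$. It suffices to find a subsequence along which $\rho$ is not nondecreasing. Note that $L\sim\ln(1/\epsilon)$.

Suppose first that $J/L\to0$ along a subsequence. Then $Q_2/L\to0$ in probability. So $A(2)\to1$ and $\rho(2)\to2$, whereas $\rho(\infty)=1$ for every pair.

Otherwise $J/L$ is bounded below, and $J\to\infty$. Define $s$ by
\[
\frac J2\big(s-\ln(1+s)\big)=L .
\]
Then $s$ is bounded and $s^2\ge4L/J$. In particular $s\sqrt J\to\infty$. For a fixed $z>0$, put
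\[
s_\pm=s\pm z(1+s)\sqrt{2/J}=s(1+o(1)).
\]
By the mean value theorem,
\[
Q_{s_\pm}-L=\frac{s_\pm}2(\chi^2_{J+2}-J)\pm zs\sqrt{J/2}\,(1+o(1)).
\]
After division by $s\sqrt{J/2}$, which tends to infinity, this converges in law to $\mathcal N(\pm z,1)$. Therefore
\[
A(s_-)-A(s_+)\to\Pr(|g|<z),\qquad g\sim\mathcal N(0,1).
\]
Substituting in \eqref{eq:rhoiso},
\begin{align*}
\sqrt J&(1+s)\big(\rho(s_+)-\rho(s_-)\big)\\
&=2\sqrt2\,z+o(1)-s^2\sqrt J\big(\Pr(|g|<z)+o(1)\big).
\end{align*}
Now
\[
s^2\sqrt J\ge\frac{4L}{\sqrt J}\ge\frac{2\sqrt\pi}{\sqrt{1-\omega}}-o(1),
\]
and $\Pr(|g|<z)\sim z\sqrt{2/\pi}$ as $z\to0$. If $z$ is small enough in terms of $\omega$, it follows that $\rho(s_+)<\rho(s_-)$ eventually.

The statements about $J^*(\epsilon)$ follow from Theorem~\ref{thm:crit}, the existence of admissible sequences at every rate, and $R_0(\epsilon)\sim\frac4\pi\ln^2(1/\epsilon)$.\hfill$\square$

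\end{document}
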